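# False Discovery Control without Selection Adjustment for All Monotone Ranking Properties of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous testing of general ranking properties in the sense of Liu, Fang and Lu. We consider every family of properties that is monotone and holds for exactly $K$ of the $n$ items under each ranking. Examples include top-$K$ selection, selection under quotas or eligibility constraints, and maximum spanning trees. Our procedure compares each of the $K$ apparent winners with its closest rival by an ordinary two-sided $z$-test, and applies the Benjamini–Hochberg rule to these $K$ p-values. It makes no adjustment for the selection of the winners, for the other $n-K$ items, or for dependence. For independent Gaussian scores, we prove that it controls the false discovery rate for every $n$, all means and all variances. In the Bradley–Terry–Luce model, one version is valid in finite samples on the complete graph. Another is asymptotically valid on sparse random graphs, even with one comparison per edge, and its power tends to one whenever the plug-in selection is consistent. For every such family we determine the minimax boundary for consistent multiple testing to additive precision, and show that this version attains it. Neither monotonicity nor fixed size can be dropped.

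## 1. Introduction

A ranking is usually estimated in order to choose something, such as a shortlist of candidates, an assortment of products or a set of links in a network. The scores behind the ranking are noisy. They often come from pairwise comparisons through the Bradley–Terry–Luce (BTL) model. One then wants to know which of the chosen items would also have been chosen under the true ranking.

Liu, Fang and Lu (2021) formalize this question. They attach to each item $i$ a ranking property $\mathcal R_i$, which is a set of rankings defined by which items lie above $i$. For the true ranking $\gamma^*$, they test

$$H_{0i}:\gamma^*\notin\mathcal R_i\quad\text{versus}\quad H_{ai}:\gamma^*\in\mathcal R_i,\qquad i=1,\dots,n.\tag{1.1}$$

Their procedure for controlling the false discovery rate (FDR) contains three corrections. Each p-value is calibrated against a maximum of $n-1$ score differences, the step-up rule runs over $n$ hypotheses, and the harmonic factor of Benjamini and Yekutieli (2001) covers the dependence. Their theory requires more than $n^2$ comparisons on each edge of the comparison graph. They note that the procedure is conservative and leave a more powerful one as an open problem.

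We show that, for a large class of ranking properties, the first and third corrections are unnecessary and the second involves only the number of items to be chosen. This holds although the resulting p-values are not valid individually. The reason is that every item chosen by mistake displaces a better item, and the error can be charged to the displaced item.

### 1.1. Motivating Applications

In each example we go down the ranking and admit an item if a constraint allows it. The property $\mathcal R_i$ is that item $i$ is admitted.

**Example 1.1 (Selection with quotas).** The items belong to disjoint groups. We admit $K$ items in total, subject to an upper quota for each group. Special cases are the top $K$ items and the winner of each group.

**Example 1.2 (Selection with eligibility).** Each candidate is eligible for some of the available positions. A candidate is admitted if the candidate and those already admitted can be assigned to distinct positions.

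**Example 1.3 (Maximum spanning tree).** The items are the edges of a connected network. An edge is admitted if it closes no cycle.

These examples share two features. Moving up the ranking never hurts an item, and the number of admitted items does not depend on the ranking. We assume nothing else about the properties.

### 1.2. Major Contributions

- We prove finite-sample FDR control for every monotone family of fixed size $K$, using $K$ unadjusted pairwise tests. Theorem 3.1 treats independent Gaussian scores, and Theorem 3.3 treats the BTL model on the complete graph. No gap or bound on the scores is assumed. In the Gaussian model, the number of small false p-values also obeys the Chernoff bounds of $K$ independent tests.

- We extend the guarantee asymptotically to the BTL model on an Erdős–Rényi graph of average degree $np\gg(\log n)^9$, with any number of comparisons per edge (Theorem 3.4). This version randomizes the nominal level over an arbitrarily short interval. Whenever the plug-in estimate finds almost all of the right items, the procedure certifies almost all of them (Theorem 3.5).

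- We give a necessary and sufficient condition on a diverging signal strength for the FDR and the false negative rate to vanish together (Theorem 4.2). The boundary is $\sqrt{2\log m}$ standard errors, where $m$ counts the disjoint ways to fill a positive fraction of the $K$ places. Our procedure attains it without tuning.

- We show that if either assumption on the properties is removed, there are families for which no procedure has both the validity and the power above (Proposition 4.5).

### 1.3. Literature Review

**Ranking Inference.** Gao, Shen and Zhang (2023) establish normal approximations for the BTL model on sparse graphs, and Han, Luo and Xu (2026) consider general graphs. Fan et al. (2022) and Mogstad et al. (2024) infer ranks from simultaneous intervals for score differences, whose critical values grow with $n$. Liao et al. (2026) control the FDR of top-$K$ selection in a conformal setting, which needs an exchangeable calibration sample with known ranks. Andrews, Kitagawa and McCloskey (2024) and Bakshi et al. (2026) infer the scores of selected winners, which is a different target.

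**Rank Verification.** The closest earlier result is that of Gutmann and Maymin (1987): an unadjusted two-sided test of the winner against the runner-up verifies the winner. Hung and Fithian (2019) extend it to exponential families that include round-robin BTL tournaments. Goldwasser, Fithian and Hooker (2025) allow unequal variances, and Sood (2025) allows any Gaussian covariance. For $K>1$, these methods certify an entire top-$K$ set or an initial segment of the order, so one close contest at the cutoff prevents a top-$K$ set from being certified. The case $K=1$ of Theorem 3.1 is contained in these works, and our conditioning on all but one score difference comes from them. To our knowledge, the item-by-item FDR guarantee for these tests and its scope over general ranking properties are new.

**Sharp Boundaries and Matroids.** Chen, Gao and Zhang (2022) find the leading constant for partial recovery of the top $K$ items. Butucea et al. (2018) and Abraham, Castillo and Roquain (2024) obtain additive boundaries for sparse Gaussian sequences, where the null value is known and all supports of a given size are allowed. We use the link between greedy selection and matroids (Edmonds 1971) and the exchange theorems of Brualdi (1969). Exchange arguments also appear in bandit problems with matroid constraints (Kveton et al. 2014; Chen, Gupta and Li 2016).

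**Paper Organization.** Section 2 sets up the problem. Section 3 presents the procedure and its guarantees, Section 4 gives the lower bounds, and Section 5 concludes. The remaining proofs are in the appendices.

**Notations.** We write $[n]=\{1,\dots,n\}$, $A+i=A\cup\{i\}$ and $A-i=A\setminus\{i\}$. The vectors $e_i$ are the standard basis. The standard normal distribution function is $\Phi$, and $\bar\Phi=1-\Phi$. We set $\psi(t)=1/(1+e^{-t})$, $\min\emptyset=\infty$ and $\max\emptyset=-\infty$. The positive constants $C,c$ may change from line to line and depend only on the parameters $\kappa,\alpha,\eta$ introduced below. Matroid terminology follows Oxley (2011).

## 2. Preliminaries and Problem Setup

### 2.1. Models

The items have scores $\theta\in\mathbb R^n$. In the *Gaussian model* we observe independent $X_i\sim N(\theta_i,\sigma_i^2)$ with known $\sigma_i>0$.

In the *BTL model*, each pair of items is an edge of the comparison graph independently with probability $p$. Each edge carries $L\ge1$ independent games, and $i$ beats $j$ with probability $\psi(\theta_i-\theta_j)$. We write $W_i$ for the number of games won by $i$, and $j\sim i$ when $\{i,j\}$ is an edge.

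### 2.2. Ranking and Ranking Property

A ranking is a permutation $\gamma$ of $[n]$, and $A_i(\gamma)=\{j:\gamma_j<\gamma_i\}$ is the set of items above $i$. The true ranking $\gamma^*$ lists the items by decreasing score. If scores are tied, $\gamma^*$ is any fixed ranking consistent with them, and our results hold for every such choice.

As in Liu, Fang and Lu (2021), a *ranking property* of item $i$ is a set $\mathcal R_i$ of rankings such that membership of $\gamma$ depends only on $A_i(\gamma)$. Put $S(\gamma)=\{i:\gamma\in\mathcal R_i\}$ and $S^*=S(\gamma^*)$. A procedure for (1.1) outputs a set $\hat S$ of discoveries. Its false discovery rate and false negative rate are

$$\mathrm{FDR}=\mathbb E\frac{|\hat S\setminus S^*|}{\max(|\hat S|,1)},\qquad \mathrm{FNR}=\mathbb E\frac{|S^*\setminus\hat S|}{\max(|S^*|,1)}.$$

We call the two ratios FDP and FNP.

**Definition 2.1 ($K$-selection).** Let $K\ge1$. The family $(\mathcal R_i)_{i\in[n]}$ is a *$K$-selection* if it satisfies two conditions.

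- *Monotonicity.* If $\gamma\in\mathcal R_i$ and $A_i(\gamma')\subseteq A_i(\gamma)$, then $\gamma'\in\mathcal R_i$.
- *Fixed size.* For every $\gamma$, we have $|S(\gamma)|=K$.

A set of the form $S(\gamma)$ is *feasible*. For a feasible set $B$ and $i\in B$, the *rivals* of $i$ are the items that could replace it:

$$\mathcal N_i(B)=\{j\notin B:\ B-i+j\text{ is feasible}\}.$$

In Example 1.1, the rivals of $i$ are the unselected items of its own group and of the groups that are below quota. The next lemma restates the classical description of greedy selection in these terms.

**Lemma 2.2.** *The feasible sets of a $K$-selection are the bases of a matroid. If $r$ is its rank function, then $i\in S(\gamma)$ exactly when $r(A_i(\gamma)+i)>r(A_i(\gamma))$. Every matroid of rank $K$ arises in this way. For feasible $B$ and $i\in B$:*

*(a) If no rival of $i$ belongs to $A_i(\gamma)$, then $i\in S(\gamma)$.*

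*(b) If $B=S(\gamma)$ and $j\in\mathcal N_i(B)$, then $i$ is above $j$, and $i$ is spanned by $A_j(\gamma)-i+j$.*

*In particular, $S(\gamma)=B$ if and only if each member of $B$ is above all its rivals.*

The next lemma pairs each mistake with a better item that it displaced. It refines Brualdi's bijective exchange theorem so as to respect a ranking.

**Lemma 2.3 (Ordered exchange).** *For every ranking $\gamma$ and feasible set $B$, there is a bijection $\pi:B\setminus S(\gamma)\to S(\gamma)\setminus B$ such that, for each $i$, the item $\pi(i)$ belongs to $\mathcal N_i(B)$ and is above $i$ in $\gamma$.*

Both lemmas are proved in Appendix A. Until Section 4.3, the family is an arbitrary $K$-selection.

## 3. Multiple Testing

Given a feasible set $\hat B$ and numbers $(p_i)_{i\in\hat B}$, the rule of Benjamini and Hochberg (1995) at level $\alpha\in(0,1)$ sets

$$R=\max\big\{0\le k\le K:\ |\{i\in\hat B:p_i\le\alpha k/K\}|\ge k\big\},\qquad \hat S=\{i\in\hat B:p_i\le\alpha R/K\}.\tag{3.1}$$

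Then $|\hat S|=R$, and $\hat S$ can only grow when the $p_i$ decrease or $\alpha$ increases.

### 3.1. FDR and FWER Control in the Gaussian Model

Let $\hat B$ be the set selected by the ranking of $X$. For $i\in\hat B$, define

$$Z_i=\min_{j\in\mathcal N_i(\hat B)}\frac{X_i-X_j}{\sqrt{\sigma_i^2+\sigma_j^2}},\qquad p_i=2\bar\Phi(Z_i).\tag{3.2}$$

**Theorem 3.1 (Finite-sample control).** *Consider any $K$-selection in the Gaussian model, with any $n$, $\theta$ and $\sigma_1,\dots,\sigma_n$.*

*(i) The rule (3.1) with the p-values (3.2) has $\mathrm{FDR}\le\alpha$.*

*(ii) Let $V(t)=|\{i\in\hat B\setminus S^*:p_i\le t\}|$. For $t\in(0,1)$ and $1\le k\le K$,*

$$\mathbb E\binom{V(t)}k\le\binom Kk t^k.$$

*Hence $\mathbb Ee^{\lambda V(t)}\le(1-t+te^\lambda)^K$ for $\lambda\ge0$, and rejecting when $p_i\le\alpha/K$ controls the familywise error rate (FWER) at level $\alpha$.*

*Proof.* See Appendix B.1.

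For example, suppose that $\alpha=0.05$ and at least half of the apparent winners have $Z_i\ge2.25$. Then all of these are declared, however large $n$ is.

**Remark 3.2.** The $p_i$ are not valid individually. Take top-$K$ selection with $n=K+1$, equal variances and nearly equal scores. The only rival is then the lowest observation, so the p-value of the truly worst item tends to zero in probability as $K\to\infty$. The FDR stays small because there is only one null. This example also shows that the theorem needs ranks to be a permutation. It would fail if all items tied at the cutoff were counted as nulls.

For every $K$, the bound in (i) cannot be improved by more than a factor of two. If one item is chosen from each of $K$ tied pairs, the p-values are independent and uniform. Each discovery is false with probability $1/2$, independently of the p-values, so $\mathrm{FDR}=\mathbb P(R\ge1)/2=\alpha/2$.

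### 3.2. FDR Control in the BTL Model

On the complete graph, let $\hat B$ be the set selected by the ranking of the win counts, with ties broken by index. For $i\in\hat B$, define

$$w_i=W_i-\max_{j\in\mathcal N_i(\hat B)}W_j,\qquad p_i=\min\Big\{1,\ 2\exp\Big(-\frac{(w_i-2)_+^2}{n(L+1)}\Big)\Big\}.\tag{3.3}$$

**Theorem 3.3 (Complete graph).** *If $p=1$, the rule (3.1) with the p-values (3.3) has $\mathrm{FDR}\le\alpha$ for every $K$-selection and all $n$, $L$ and $\theta\in\mathbb R^n$.*

*Proof.* See Appendix B.2.

For sparse graphs we fix $\kappa>1$ and assume

$$\theta\in\Theta=\Big\{\theta:\ \mathbf 1^\top\theta=0,\ \max_i\theta_i-\min_i\theta_i\le\log\kappa\Big\},\qquad \frac{np}{(\log n)^9}\to\infty.\tag{3.4}$$

The numbers $L$ and $K$ and the $K$-selection may depend on $n$ arbitrarily. Let $\hat\theta$ be the maximum likelihood estimator with $\mathbf 1^\top\hat\theta=0$, and let

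$$\hat\sigma_i^{-2}=L\sum_{j\sim i}\psi'(\hat\theta_i-\hat\theta_j).$$

Compute $\hat B$ and (3.2) with $(\hat\theta,\hat\sigma)$ in place of $(X,\sigma)$. If $\hat\theta$ does not exist, take $\hat B=\hat S=\emptyset$.

The rule (3.1) is discontinuous in the p-values, so we smooth it. Fix any $0<\eta<\min(\alpha,1-\alpha)$. The *likelihood-based procedure* applies (3.1) at an independent level drawn uniformly from $[\alpha-\eta,\alpha+\eta]$.

**Theorem 3.4 (Sparse graphs).** *Under (3.4), for all large $n$, all $K$-selections and all $\theta\in\Theta$, the likelihood-based procedure satisfies*

$$\mathrm{FDR}\le\alpha+C\Big(\frac{(\log n)^9}{np}\Big)^{1/4}.$$

*The same bound holds for the FWER of the nonrandomized rule $p_i\le\alpha/K$.*

*Proof.* See Appendix C.2.

### 3.3. Power Analysis

Let $h(\theta)=\mathbb E|S^*\setminus\hat B|/K$ be the error of the plug-in selection. Define $z_0$ by $2\bar\Phi(z_0)=(\alpha-\eta)/2$, and set

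$$F(y)=\Phi\big(\Phi^{-1}(\min(y,1))+\sqrt2(z_0+2)\big).$$

**Theorem 3.5 (Power).** *In the setting of Theorem 3.4, the likelihood-based procedure satisfies*

$$\mathrm{FDR}\le\mathrm{FNR}\le2F\big(h(\theta)+C/n\big)+C/n.$$

*In particular, $\mathrm{FDR}+\mathrm{FNR}\to0$ along every sequence with $h(\theta)\to0$.*

*Proof.* See Appendix C.3.

## 4. Lower Bound Theory

### 4.1. Lower Bound Theorem

Let $\bar\sigma_i^{-2}=pL\sum_{j=1}^n\psi'(\theta_i-\theta_j)$, so that $\bar\sigma_i$ is of order $(npL)^{-1/2}$. We measure the signal by

$$\Delta(\theta)=\min_{i\in S^*}\ \min_{j\in\mathcal N_i(S^*)}\frac{\theta_i-\theta_j}{\max(\bar\sigma_i,\bar\sigma_j)},$$

and put $\Theta(\Delta)=\{\theta\in\Theta:\Delta(\theta)\ge\Delta\}$. By Lemma 2.2, the same minimum without the denominator is the distance over legal pairs used by Liu, Fang and Lu (2021). Their divider set consists of single swaps and bounds the probability of making any error. For proportions of errors, we need to exchange many items at once.

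**Definition 4.1 (Sunflower number).** For $\varepsilon\in(0,1]$, let $m_n(\varepsilon)$ be the largest $m$ for which there are pairwise disjoint sets $B_0,U_1,\dots,U_m$ such that each $B_0\cup U_v$ is feasible and each $|U_v|\ge\varepsilon K$.

**Theorem 4.2 (Sharp boundary).** *Assume (3.4) and let $\Delta_n\to\infty$. For any sequence of $K$-selections, the following are equivalent.*

*(a) Some procedure has $\mathrm{FDR}+\mathrm{FNR}\to0$ uniformly over $\Theta(\Delta_n)$.*

*(b) The likelihood-based procedure has this property, for all fixed $\alpha$ and $\eta$.*

*(c) For every $\varepsilon\in(0,1]$, we have $\Delta_n-\sqrt{2\log m_n(\varepsilon)}\to\infty$.*

*Proof.* Clearly (b) implies (a), and Appendix C.4 shows that (c) implies (b). Here we show that (a) fails when (c) fails. We construct a finite set of hypotheses, show that items with unfavorable noise cannot be discovered, and then bound the risk.

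Pass to a subsequence along which $\Delta_n\le a+b$, where $b>0$ is fixed, $m=m_n(\varepsilon)$ and $a=\sqrt{2\log m}$. Then $a\to\infty$ and $a\le\sqrt{2\log n}$.

**Step 1.** Take the sets of Definition 4.1. Let $k\ge\varepsilon K$ be the common size of the $U_v$, and let $U$ be their union. Let $\mathcal B$ consist of the sets $T\subseteq U$ for which $B_0\cup T$ is feasible. Put

$$u=a+b+1,\qquad \delta=2u/\sqrt{npL}.$$

For any $T\subseteq U$, let $\theta^T$ equal $\delta$ on $B_0\cup T$ and zero elsewhere, recentered to sum to zero. If $T\in\mathcal B$, then $S^*=B_0\cup T$. Moreover $\bar\sigma_i^{-2}\ge npL\psi'(\delta)$, so $\Delta(\theta^T)\ge u/\cosh(\delta/2)\ge u-1$ for large $n$. Thus $\theta^T\in\Theta(\Delta_n)$.

Fix $\beta\in(0,\varepsilon)$ and let $s=\lceil\beta K\rceil\le k$. Let $\mathcal I$ be the collection of $(k-s)$-subsets of members of $\mathcal B$. If an independent set contains $B_0$ and has size $K-t$, then at least $t$ members of each $U_v$ lie outside its span, because $B_0\cup U_v$ is a basis. Each member of $\mathcal I$ therefore lies in at least $\prod_{t=1}^s(mt)/s!=m^s$ members of $\mathcal B$. Double counting gives

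$$|\mathcal I|\,m^s\le|\mathcal B|\binom ks\le|\mathcal B|(e/\beta)^s.\tag{4.1}$$

**Step 2.** Condition on a graph whose degrees are all $np+O(\sqrt{np\log n})$. Such graphs have probability $1-o(1)$. Let $\mathbb P_T$ be the conditional law under $\theta^T$, and put

$$\xi_i^T=2(W_i-\mathbb E_TW_i)/\sqrt{npL}.$$

Call $i\in T$ *low* if $\xi^T_i\le-b-2$.

Shifting the log-odds of one game by $\delta$ gives Kullback–Leibler divergence at most $\delta^2/8$. So for $D\subseteq T$ with $|D|=s$ and large $n$,

$$\log\frac{d\mathbb P_T}{d\mathbb P_{T\setminus D}}=u\sum_{i\in D}\xi_i^T+\mathrm{KL}(\mathbb P_T\,\|\,\mathbb P_{T\setminus D})\le u\sum_{i\in D}\xi_i^T+s\Big(\frac{u^2}2+1\Big).$$

If all members of $D$ are low, the right side is at most

$$s\{(u-b-2)^2/2+1\}=s\{(a-1)^2/2+1\}\le s(\log m+2-a).$$

For an arbitrary procedure $\hat S$, let $E_T$ be the event that $|\hat S|\le K/\beta$ and $\hat S$ contains at least $s$ low items. A change of measure gives

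$$\mathbb P_T(E_T)\le(me^{2-a})^s\sum_{D\subseteq T,\,|D|=s}\mathbb P_{T\setminus D}\big(D\subseteq\hat S,\ |\hat S|\le K/\beta\big).$$

Sum over $T\in\mathcal B$ and group the terms by $T\setminus D\in\mathcal I$. A set of size at most $K/\beta$ has at most $(e/\beta^2)^s$ subsets of size $s$. Together with (4.1), this yields

$$\frac1{|\mathcal B|}\sum_{T\in\mathcal B}\mathbb P_T(E_T)\le\Big(\frac{e^{4-a}}{\beta^3}\Big)^s\to0.$$

**Step 3.** Let $M_T$ be the number of low items. By the Berry–Esseen theorem, $\mathbb E_TM_T=k\{\Phi(-b-2)+o(1)\}$ uniformly in $T$. If $|\hat S|>K/\beta$, then $\mathrm{FDP}\ge1-\beta$. Otherwise, outside $E_T$, we have $\mathrm{FNP}\ge(M_T-s+1)/K$. Hence $\mathrm{FDP}+\mathrm{FNP}\ge M_T/K-\beta$ outside $E_T$.

Average over $T\in\mathcal B$ and over the graph, and then let $\beta\downarrow0$. Along the subsequence,

$$\liminf\ \inf_{\hat S}\ \sup_{\theta\in\Theta(\Delta_n)}(\mathrm{FDR}+\mathrm{FNR})\ge\varepsilon\,\Phi(-b-2)>0.\qquad\square$$

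### 4.2. Applications

**Example 4.3 (Top-$K$ items and spanning trees).** For top-$K$ selection, $m_n(\varepsilon)=1+\lfloor(n-K)/\lceil\varepsilon K\rceil\rfloor$. Condition (c) becomes

$$\Delta_n-\sqrt{2\log(n/K)}\to\infty.$$

When $K$ is proportional to $n$, any diverging signal suffices, whereas the power guarantees of Liu, Fang and Lu (2021) require $\Delta_n$ of order $\sqrt{\log n}$.

For spanning trees of the complete graph on $v$ vertices, there are $\lfloor v/2\rfloor$ edge-disjoint spanning trees. So $\lfloor v/2\rfloor\le m_n(\varepsilon)\le v/(2\varepsilon)$, and the boundary is $\sqrt{2\log v}$.

**Example 4.4 (Group winners).** Suppose one item is selected from each of $K$ groups of sizes $n_1\ge\dots\ge n_K$. Then $m_n(\varepsilon)=n_{\lceil\varepsilon K\rceil}$, so the boundary depends on the upper quantiles of the group sizes. If all but $o(K)$ groups have bounded size, any diverging signal suffices, even when $n/K\to\infty$.

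### 4.3. Necessity of the Two Conditions

Theorem 3.5 also holds in the Gaussian model with equal variances, by the same proof. The next result shows that it cannot be combined with FDR control for general ranking properties.

**Proposition 4.5.** *Consider the Gaussian model with unit variances. There is a monotone family of varying size, and a nonmonotone family of fixed size one, for each of which the following holds as $n\to\infty$ through odd values. Every procedure with $\mathrm{FDR}\le\alpha$ for all $(\theta,\gamma^*)$ has $\mathrm{FNR}\ge1-2\alpha-o(1)$ at some $(\theta,\gamma^*)$ where the plug-in selection has $\mathrm{FDR}+\mathrm{FNR}\to0$.*

*Proof.* See Appendix D.

## 5. Conclusion

For monotone ranking properties of fixed size, unadjusted comparisons with the closest rivals control the FDR and reach the minimax boundary for consistent testing.

Several questions remain. Our finite-sample argument uses independent scores or a complete graph, and we do not know what survives under arbitrary covariance. We have not optimized the exponent in (3.4), and we do not know whether randomizing the level is necessary. It would also be useful to identify the families of varying size that need no adjustment.

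## Appendix A. Proofs in Section 2

### A.1. Proof of Lemma 2.2

For $i\notin A$, let $f_i(A)\in\{0,1\}$ indicate whether the rankings with $A_i(\gamma)=A$ belong to $\mathcal R_i$. Swapping two adjacent items $i,j$ does not change the set above any other item. The fixed size condition therefore gives

$$f_i(A)+f_j(A+i)=f_j(A)+f_i(A+j).$$

It follows that $r(\{i_1,\dots,i_k\})=\sum_{t\le k}f_{i_t}(\{i_1,\dots,i_{t-1}\})$ does not depend on the order of the items. Its increments $r(A+i)-r(A)=f_i(A)$ lie in $\{0,1\}$, and they are nonincreasing in $A$ by monotonicity. So $r$ is a matroid rank function, and $S(\gamma)$ is the greedy basis for $\gamma$. Every basis is the greedy basis of a ranking that lists it first. Conversely, the increments of any rank function with $r([n])=K$ define a $K$-selection.

For (a), every item other than $i$ and its rivals is spanned by $B-i$, while $i$ is not. Hence $A_i(\gamma)$ does not span $i$.

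For (b), the set $B\cap A_j(\gamma)$ spans $A_j(\gamma)$, which spans $j$. So the unique circuit in $B+j$ lies in $A_j(\gamma)+j$. This circuit contains $i$ because $B-i+j$ is independent. Both claims follow. $\square$

### A.2. Proof of Lemma 2.3

We use the symmetric exchange property (Brualdi 1969). If $B,T$ are bases and $i\in B\setminus T$, then some $j\in T\setminus B$ makes both $B-i+j$ and $T-j+i$ bases.

List $B\setminus S(\gamma)$ as $i_1,i_2,\dots$ from highest to lowest in $\gamma$, and set $T_0=S(\gamma)$. At step $t$, apply symmetric exchange to $B$, $T_{t-1}$ and $i_t$. Call the resulting item $j_t$ and put $T_t=T_{t-1}-j_t+i_t$. The $j_t$ are distinct members of $S(\gamma)\setminus B$, and $j_t\in\mathcal N_{i_t}(B)$.

We show by induction that $j_t$ is above $i_t$. Let $A=A_{i_t}(\gamma)$. All items exchanged at earlier steps lie in $A$. Since $i_t\notin S(\gamma)$,

$$|T_{t-1}\cap A|=|S(\gamma)\cap A|=r(A)=r(A+i_t).$$

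If $j_t\notin A$, the independent set $T_t$ would contain $r(A+i_t)+1$ members of $A+i_t$, which is impossible. So $\pi(i_t)=j_t$ is the required bijection. $\square$

## Appendix B. Proofs of the Finite-Sample Theorems

We use the following form of a standard inequality (see Blanchard and Roquain 2008).

**Lemma B.1.** *Let $D$ be a real random variable and $I$ an interval. Let $q$ be nonincreasing on $I$, and let $R:I\to\{0,\dots,K\}$ be nondecreasing. Suppose $\mathbb P(D\in I,\ q(D)\le t)\le tw$ for all $t\in(0,1)$. Then*

$$\mathbb E\,\frac{\mathbf 1\{D\in I,\ R(D)\ge1,\ q(D)\le\alpha R(D)/K\}}{R(D)}\le\frac{\alpha w}K,$$

*where the ratio is zero when the indicator is zero.*

*Proof.* Let $E$ be the set of values for which the indicator is one, and assume it is nonempty. Let $R_0=\min_ER$. Each $x\in E$ is at least some $x'\in E$ with $R(x')=R_0$, so $q(x)\le q(x')\le\alpha R_0/K$. The expectation is therefore at most $R_0^{-1}(\alpha R_0/K)w$. $\square$

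### B.1. Proof of Theorem 3.1

For each feasible $B$, fix a bijection from Lemma 2.3 with $\gamma=\gamma^*$. For $j\in S^*\setminus B$, let $i_B(j)\in B\setminus S^*$ be the partner of $j$. Thus $j$ is a rival of $i_B(j)$ and $\theta_j\ge\theta_{i_B(j)}$. The pairing depends on the data only through the selected set.

**Step 1: Disjoint cells.** For $J\subseteq S^*$ and a feasible $B$ disjoint from $J$, define

$$\mathcal C(B,J)=\{x\in\mathbb R^n:\ x_i>x_l\text{ for all }i\in B\text{ and }l\in\mathcal N_i(B)\setminus J\}.$$

By Lemma 2.2, almost surely $\hat B=B$ if and only if $X\in\mathcal C(B,\emptyset)$. If $x\in\mathcal C(B,J)$, then ranking the items by $x$ and moving $J$ to the bottom selects $B$. For fixed $J$ the cells are therefore disjoint, and

$$\sum_{B:\,B\cap J=\emptyset}\mathbb P\big(X\in\mathcal C(B,J)\big)\le1.\tag{B.1}$$

**Step 2: A conditional tail bound.** Fix $B$ and $J$, and write $s_{il}=(\sigma_i^2+\sigma_l^2)^{1/2}$. For $j\in J$ with partner $i=i_B(j)$, set

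$$D_j=\frac{X_i-X_j}{s_{ij}},\qquad v_j=\frac{\sigma_i^2e_i-\sigma_j^2e_j}{s_{ij}}.$$

The pairs are disjoint, so the $D_j$ are independent normal variables with variance one and means $\mu_j\le0$. Since $v_j=\mathrm{Cov}(X,D_j)$, they are independent of $Y=X-\sum_{j\in J}D_jv_j$.

Condition on $Y$. Increasing $D_j$ raises $X_{i_B(j)}$, lowers $X_j$ and moves nothing else. Rivals outside $J$ do not move. So either no value of $(D_j)_{j\in J}$ puts $X$ in $\mathcal C(B,J)$, or

$$X\in\mathcal C(B,J)\iff D_j>b_j\text{ for all }j\in J.$$

Here $b_j$ is the value of $D_j$ at which $i_B(j)$ ties with its highest rival outside $J$. If there is no such rival, $b_j=-\infty$. Put $a_j=\max(b_j,0)$.

On $\{\hat B=B\}$, the partner $i=i_B(j)$ has $Z_i\le D_j$, because $j$ is a rival. If $b_j$ is finite and $l$ is the rival that defines it, then also

$$Z_i\le\frac{X_i-X_l}{s_{il}}=\frac{\sigma_i^2}{s_{ij}s_{il}}(D_j-b_j)\le D_j-b_j.$$

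Hence $Z_i\le D_j-a_j$. Let $z\ge0$ satisfy $2\bar\Phi(z)=t$. Since $\bar\Phi$ is log-concave and $a_j-\mu_j\ge0$,

$$\frac{\mathbb P(D_j\ge a_j+z\mid Y)}{\mathbb P(D_j>a_j\mid Y)}=\frac{\bar\Phi(a_j-\mu_j+z)}{\bar\Phi(a_j-\mu_j)}\le\frac{\bar\Phi(z)}{\bar\Phi(0)}=t.$$

Multiplying over $j$ and using $a_j\ge b_j$ gives

$$\mathbb P\big(\hat B=B,\ p_{i_B(j)}\le t\text{ for all }j\in J\mid Y\big)\le t^{|J|}\,\mathbb P\big(X\in\mathcal C(B,J)\mid Y\big).\tag{B.2}$$

If no value of $(D_j)$ puts $X$ in $\mathcal C(B,J)$, both sides are zero.

**Step 3: Proof of (ii).** Since $i_B$ is a bijection,

$$\binom{V(t)}k=\sum_{J\subseteq S^*,\,|J|=k}\ \sum_{B:\,B\cap J=\emptyset}\mathbf 1\{\hat B=B,\ p_{i_B(j)}\le t\text{ for all }j\in J\}.$$

The moment bound follows from (B.2) and (B.1). The exponential bound follows from $e^{\lambda V}=\sum_k\binom Vk(e^\lambda-1)^k$, and the FWER bound from $\mathbb EV(\alpha/K)\le\alpha$.

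**Step 4: Proof of (i).** In the same way,

$$\mathrm{FDP}=\sum_{j\in S^*}\ \sum_{B\not\ni j}\frac{\mathbf 1\{\hat B=B,\ i_B(j)\in\hat S\}}{\max(R,1)}.\tag{B.3}$$

Fix $j$ and $B$, take $J=\{j\}$, and condition on $Y$. Increasing $D_j$ raises a member of $B$ and lowers a nonmember. The values of $D_j$ for which $\hat B=B$ therefore form an interval. On this interval every p-value is nonincreasing, so $R$ is nondecreasing.

By (B.2) and Lemma B.1, the corresponding term of (B.3) has expectation at most $(\alpha/K)\,\mathbb P(X\in\mathcal C(B,\{j\}))$. Sum over $B$ using (B.1), and then over the $K$ members of $S^*$. $\square$

### B.2. Proof of Theorem 3.3

Use the vector $X_i=W_i-i/(n+1)$, whose ranking defines $\hat B$. Statements (B.1) and (B.3) remain true. Fix $j\in S^*$, a feasible $B\not\ni j$ and $i=i_B(j)$.

Condition on all games that involve neither $i$ nor $j$. For each other item, condition also on its total number of wins against $i$ and $j$ together. This fixes all other win counts and the number $\mu=(W_i+W_j)/2$. The conditional law of $W_i$ is proportional to $e^{(\theta_i-\theta_j)x}\,\mathbb P_0(W_i=x)$. Under $\mathbb P_0$, the count $W_i$ is a sum of independent terms: one $\mathrm{Bin}(L,1/2)$ variable, and $n-2$ hypergeometric variables, each counting the successes in $L$ draws from $2L$ objects.

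Each term is log-concave and symmetric. So $\mathbb P_0$ is log-concave and symmetric about $\mu$. By Serfling (1974), each centered hypergeometric term has moment generating function at most $\exp(\lambda^2(L+1)/16)$. For the binomial term the bound is $\exp(\lambda^2L/8)$. Hence

$$\mathbb P_0(W_i-\mu\ge y)\le\exp\Big(-\frac{4y^2}{n(L+1)}\Big),\qquad y\ge0.$$

Let $a$ be the least integer value of $W_i$ that places $i$ above all its rivals, where $W_j=2\mu-W_i$. Since $j$ is a rival, $a\ge\mu$. At $W_i=a-1$, the lead of $i$ over its best rival is at most zero, and each further win adds at most two. Thus $(w_i-2)/2\le W_i-a$ on $\{\hat B=B\}$.

We may assume $\mathbb P(W_i\ge a)>0$. For an integer $y\ge0$,

$$\mathbb P(W_i\ge a+y\mid W_i\ge a)\le\mathbb P_0(W_i\ge a+y\mid W_i\ge a)\le\frac{\mathbb P_0(W_i\ge\lceil\mu\rceil+y)}{\mathbb P_0(W_i\ge\lceil\mu\rceil)}\le2\exp\Big(-\frac{4y^2}{n(L+1)}\Big).$$

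The first inequality uses $\theta_i\le\theta_j$, and the second uses log-concavity. This proves (B.2) for $J=\{j\}$ under the present conditioning. Increasing $W_i$ raises a member of $B$ and lowers a nonmember, so Step 4 above applies with $W_i$ in place of $D_j$. $\square$

## Appendix C. Proofs for Sparse Graphs

Write $d=np$, $\ell=\log n$ and $\zeta=\ell^{3/4}d^{-1/4}$. Under (3.4), we have $\ell^2/\sqrt d\le\zeta\to0$ for large $n$. Also $\bar\sigma_i\asymp(dL)^{-1/2}$, and $|\bar\sigma_i/\bar\sigma_j-1|\le C|\theta_i-\theta_j|$ because $|\psi''|\le\psi'$.

We use four published results.

1. With probability $1-O(n^{-7})$, the estimator $\hat\theta$ exists and $\|\hat\theta-\theta\|_\infty\le C\sqrt{\ell/(dL)}$ (Chen, Gao and Zhang 2022, Theorem 3.1).
2. With probability $1-O(n^{-10})$, the second smallest eigenvalue of the graph Laplacian is at least $d/2$ (Chen et al. 2019, Lemma 10).
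3. For independent Bernoulli variables and $s\le s'$, the conditional laws of the vector given sum $s$ and given sum $s'$ have a coordinatewise ordered coupling (Efron 1965; Strassen 1965).
4. A sum $\Sigma$ of independent centered variables bounded by one, with variance $v$, can be coupled with $G\sim N(0,1)$ so that $\mathbb E\exp(c|\Sigma-\sqrt vG|)\le1+\sqrt v$ (Sakhanenko 1984).

### C.1. Coupling with Independent Gaussian Scores

**Lemma C.1.** *There are positive functions $\sigma_i$ of the graph, and independent standard normal variables $G_i$ that are independent of the graph, with the following property. If $X_i=\theta_i+\sigma_iG_i$, then on an event $\Omega$ of probability at least $1-C/n$,*

$$\|\hat\theta-X\|_\infty\le\frac{C\zeta}{\sqrt{dL}},\qquad\|\hat\theta-\theta\|_\infty\le C\sqrt{\frac\ell{dL}},\qquad\max_i\Big(\Big|\frac{\sigma_i}{\bar\sigma_i}-1\Big|+\Big|\frac{\hat\sigma_i}{\bar\sigma_i}-1\Big|\Big)\le C\sqrt{\frac\ell d}.$$

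*Proof.* Let $H$ be the Laplacian of the comparison graph with edge weights $L\psi'(\theta_i-\theta_j)$. By Bernstein's inequality and result 2, the following hold with probability $1-O(1/n)$. All degrees lie in $[d/2,2d]$, each $H_{ii}\bar\sigma_i^2$ equals $1+O(\sqrt{\ell/d})$, and the eigenvalues of $H$ on $\mathbf 1^\perp$ are at least $cdL$.

Condition on such a graph and put $\sigma_i=H_{ii}^{-1/2}$. On other graphs take $\sigma_i=1$ and draw $G$ independently. The last two bounds of the lemma follow from result 1. We prove the first in three steps.

**Step 1: Linearization.** Let $\xi=W-\mathbb EW$, so that $\mathrm{Var}(\xi_i)=H_{ii}$. The likelihood equations are $W_i=L\sum_{j\sim i}\psi(\hat\theta_i-\hat\theta_j)$. Taylor's theorem and result 1 give $\xi=H(\hat\theta-\theta)+\rho$ with $\|\rho\|_\infty\le C\ell$. Hence $\hat\theta-\theta=H^+(\xi-\rho)$, where

$$H^+=\int_0^\infty\big(e^{-tH}-\mathbf 1\mathbf 1^\top/n\big)\,dt.$$

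Since $e^{-tH}$ is a stochastic matrix, the integrand has $\ell_\infty$ operator norm at most $\min(2,\sqrt n\,e^{-cdLt})$. So $\|H^+\rho\|_\infty\le C\ell^2/(dL)$.

Next, $HH^+\xi=\xi$ gives $(H^+\xi)_i-\sigma_i^2\xi_i=v^\top H^+\xi$, where $v_j=-H_{ij}/H_{ii}$ for $j\ne i$ and $v_i=0$. This is a linear combination of the centered game outcomes. Its squared coefficients sum to at most $Cv^\top H^+v\le C/(d^2L)$, because $\|v\|_2^2\le C/d$. By Hoeffding's inequality, with probability $1-O(1/n)$,

$$\max_i|\hat\theta_i-\theta_i-\sigma_i^2\xi_i|\le\frac{C\ell^2}{dL}+C\sqrt{\frac\ell{d^2L}}\le\frac{C\zeta}{\sqrt{dL}}.\tag{C.1}$$

**Step 2: Decoupling the win counts.** Orient the edges so that in-degree and out-degree differ by at most one at each vertex. For a vertex $a$, let $Y^a$ be the vector of indicators that $a$ wins the games on its outgoing edges, and let $T_a$ be their sum. Draw an independent copy $T_a'$ of $T_a$. By result 3, couple $Y^a$ with a vector $\tilde Y^a$ that has the conditional law given sum $T_a'$, so that the two vectors are ordered in the same way as their sums. Use the same coupling for $(s,s')$ and $(s',s)$ with the roles reversed, and do this independently over $a$.

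The pair $(Y^a,\tilde Y^a)$ is then exchangeable. Moreover, $\tilde Y^a$ is independent of $T_a$, and $Y^a$ is independent of $T_a'$.

Let $\tilde W_i$ be $T_i$ plus the number of games that $i$ wins on its incoming edges according to $\tilde Y$. The sums $T_a$ and the entries of $\tilde Y$ are mutually independent, and each enters exactly one $\tilde W_i$. So the $\tilde W_i$ are independent, and $\tilde W_i$ has the law of $W_i$. We have

$$\tilde W_i-W_i=\sum_{a\to i}\delta_{ai},\qquad\delta_{ai}=\sum_g(Y^a_g-\tilde Y^a_g),$$

where $g$ runs over the $L$ games on the edge $a\to i$. For fixed $i$, the $\delta_{ai}$ are independent and symmetric.

The ordering gives $|\delta_{ai}|=\delta_{ai}\,\mathrm{sign}(T_a-T_a')$. By exchangeability,

$$\mathbb E|\delta_{ai}|=2\sum_g\mathrm{Cov}\big(Y^a_g,\ \mathrm{sign}(T_a-T_a')\big).$$

Changing $Y_g^a$ from zero to one raises the sign by one for two values of $T_a'$, and otherwise leaves it unchanged. Each covariance is thus at most $\frac12\max_k\mathbb P(T'_a=k)$. This is at most $C/\sqrt{dL}$ by the Berry–Esseen theorem. Hence $\mathbb E|\delta_{ai}|\le C\sqrt{L/d}$.

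By Hoeffding's inequality, $|\delta_{ai}|\le4\sqrt{L\ell}$ except with probability $4n^{-8}$. The variables truncated at this level are centered and have variance at most $CL\sqrt{\ell/d}$. Bernstein's inequality gives, with probability $1-O(1/n)$,

$$\max_i|\tilde W_i-W_i|\le C\Big(\sqrt{L\ell\sqrt{d\ell}}+\sqrt L\,\ell^{3/2}\Big)\le C\zeta\sqrt{dL}.\tag{C.2}$$

**Step 3: Gaussian approximation.** Apply result 4 independently to each $\tilde W_i$. This produces independent standard normal $G_i$ such that, with probability $1-O(1/n)$,

$$\max_i|\tilde W_i-\mathbb EW_i-G_i/\sigma_i|\le C\log(ndL)\le C\zeta\sqrt{dL}.$$

Combine this with (C.2), multiply by $\sigma_i^2\asymp(dL)^{-1}$, and use (C.1). The conditional law of $G$ is the same for every graph, so $G$ is independent of the graph. $\square$

### C.2. Proof of Theorem 3.4

The sets selected by $\hat\theta$ and by $X$ may differ. We therefore compare both sets of p-values with a continuous statistic. With $f_i$ as in Appendix A.1, define

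$$\tau_i(x)=\inf\big\{y:\ f_i(\{j\ne i:x_j>y\})=1\big\},\qquad g_i(x)=\frac{x_i-\tau_i(x)}{\sqrt2\,\sigma_i}.$$

The function $\tau_i$ does not depend on $x_i$. It is nondecreasing and commutes with adding a constant to all coordinates. So it is either identically infinite or 1-Lipschitz in the supremum norm. If $i$ is selected by the ranking of $x$, Lemma 2.2 shows that $\tau_i(x)$ is the value of its highest rival. If $i$ is not selected, then $\tau_i(x)\ge x_i$.

**Step 1: Comparing the p-values.** Let $Z_i$ be the statistic computed from $(\hat\theta,\hat\sigma)$, and $Z_i^G$ the one computed from $(X,\sigma)$. Set each to zero when $i$ is not in the corresponding selected set. Write $[y]=\min(\max(y,0),2\sqrt\ell)$.

Work on $\Omega$, and let $i\in\hat B$. Both $Z_i$ and $g_i(\hat\theta)$ are minima over rivals $j$ of $\hat\theta_i-\hat\theta_j$ divided by a number of order $(dL)^{-1/2}$. If either quotient for $j$ is at most $2\sqrt\ell$, then $|\theta_i-\theta_j|\le C\sqrt{\ell/(dL)}$. The two denominators then have ratio $1+O(\sqrt{\ell/d})$. It follows that

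$$\big|[Z_i]-[g_i(\hat\theta)]\big|\le C\ell/\sqrt d.$$

For $i\notin\hat B$ both terms vanish. The same argument applies to $Z_i^G$ and $g_i(X)$. By Lemma C.1 and the Lipschitz property, for every $i$,

$$\big|[Z_i]-[g_i(X)]\big|+\big|[Z_i]-[Z_i^G]\big|\le C\zeta.\tag{C.3}$$

The derivative of $\log\bar\Phi$ is $O(\sqrt\ell)$ on $[0,2\sqrt\ell]$. So the two clipped p-values of each item agree within a factor $e^\delta$, where $\delta=C\zeta\sqrt\ell\to0$. Clipping changes no decision at the levels in use, because $2\bar\Phi(2\sqrt\ell)\le n^{-2}$. Theorem 3.1(ii), applied conditionally on the graph, now gives $\mathrm{FWER}\le\alpha e^\delta+C/n$.

**Step 2: Averaging over the level.** Let $\hat S(a)$ and $S^G(a)$ be the two sets of discoveries at level $a\in[\alpha-\eta,\alpha+\eta]$. On $\Omega$,

$$S^G(ae^{-\delta})\subseteq\hat S(a)\subseteq S^G(ae^\delta).$$

For nonempty $S\subseteq S'$, we have $\mathrm{FDP}(S)\le\mathrm{FDP}(S')+1-|S|/|S'|$, and $1-|S|/|S'|\le\log(|S'|/|S|)$. With $\Lambda(a)=\log\max(|S^G(a)|,1)$, this gives

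$$\mathrm{FDP}(\hat S(a))\le\mathrm{FDP}(S^G(ae^\delta))+\Lambda(ae^\delta)-\Lambda(ae^{-\delta}).$$

By Theorem 3.1(i), the first term on the right has expectation at most $ae^\delta$. The function $\Lambda$ is nondecreasing with values in $[0,\log K]$. Since $a<1$, substituting $a=e^y$ gives

$$\int_{\alpha-\eta}^{\alpha+\eta}\big\{\Lambda(ae^\delta)-\Lambda(ae^{-\delta})\big\}\,da\le2\delta\log K.$$

Therefore

$$\mathrm{FDR}\le\alpha e^\delta+\frac{\delta\log K}\eta+\frac Cn\le\alpha+C\ell^{9/4}d^{-1/4}.\qquad\square$$

### C.3. Proof of Theorem 3.5

We have $|\hat S\setminus S^*|\le|\hat B\setminus S^*|\le|S^*\setminus\hat B|\le|S^*\setminus\hat S|$. Since $|\hat S\cap S^*|=K-|S^*\setminus\hat S|$, it follows that $\mathrm{FDP}\le\mathrm{FNP}$.

On $\Omega$, every $i\in\hat B$ has $g_i(\hat\theta)\ge0$, and hence $g_i(X)\ge-1$. So

$$\frac1K\sum_{i\in S^*}\mathbb P(g_i(X)<-1)\le h(\theta)+C/n.$$

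The variable $\omega_i=(\tau_i(X)-\theta_i)/\sigma_i$ is independent of $G_i$. Thus $\mathbb P(g_i(X)<y)=\mathbb E\Phi(\omega_i+\sqrt2y)$. The function $F$ is concave and nondecreasing, so Jensen's inequality gives

$$\frac1K\sum_{i\in S^*}\mathbb P(g_i(X)<z_0+1)=\frac1K\sum_{i\in S^*}\mathbb EF\big(\Phi(\omega_i-\sqrt2)\big)\le F\big(h(\theta)+C/n\big).$$

Let $f$ be the fraction of $S^*$ with $g_i(X)<z_0+1$. On $\Omega$, (C.3) shows that the other members of $S^*$ lie in $\hat B$ and have $p_i\le(\alpha-\eta)/2$. If $f\le1/2$, there are at least $K/2$ such items, so $R\ge K/2$ and all of them are discovered. Thus $\mathrm{FNP}\le2f$ on $\Omega$ in every case. Taking expectations completes the proof. $\square$

### C.4. Proof that (c) Implies (b) in Theorem 4.2

By Theorem 3.5, it suffices to show that $h(\theta)\to0$ uniformly over $\Theta(\Delta_n)$. Fix $\varepsilon\in(0,1]$ and $b>0$. Let $m=m_n(\varepsilon)+1$ and $a=\sqrt{2\log m}$. By (c), $\Delta_n\ge a+2b+2$ for large $n$.

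The matroid union theorem (Oxley 2011) states that the largest total size of $m$ disjoint independent sets equals

$$\min_{A\subseteq[n]}\big\{n-|A|+m\,r(A)\big\}.$$

Take maximizing sets and a minimizing $A$. Equality forces each of the $m$ sets to contain a basis of $A$. These $m$ disjoint bases of $A$ have the same span, so a single set completes each of them to a feasible set. Since $m>m_n(\varepsilon)$, we conclude that $r(A)<\varepsilon K$. Also $n-|A|\le mK$.

Put $Q=\{j:G_j\ge a+b\}$ and $D=\{i\in S^*:G_i\le-b\}$. On $\Omega$, we have $|\hat\theta_i-\theta_i-\bar\sigma_iG_i|\le\bar\sigma_i$ for all $i$ when $n$ is large. So for $i\in S^*\setminus D$ and $j\in\mathcal N_i(S^*)\setminus Q$,

$$\hat\theta_i-\hat\theta_j>\theta_i-\theta_j-(a+2b+2)\max(\bar\sigma_i,\bar\sigma_j)\ge0.$$

Now apply Lemma 2.3 to the ranking of $\hat\theta$ and the feasible set $S^*$. It pairs each $i\in S^*\setminus\hat B$ with a distinct $j\in\hat B\cap\mathcal N_i(S^*)$ such that $\hat\theta_j\ge\hat\theta_i$. In each pair, $i\in D$ or $j\in Q$. Since $\hat B$ is independent, on $\Omega$,

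$$|S^*\setminus\hat B|\le|D|+|Q\cap\hat B|\le|D|+r(A)+|Q\setminus A|.$$

Finally, $\bar\Phi(a+b)\le e^{-a^2/2}\bar\Phi(b)=\bar\Phi(b)/m$. Hence $h(\theta)\le\varepsilon+2\bar\Phi(b)+C/n$. Let $n\to\infty$, and then $\varepsilon\downarrow0$ and $b\to\infty$. $\square$

## Appendix D. Proof of Proposition 4.5

Let $n=2m+1$, and divide the items into sets $U,V$ of size $m$ and one further item $o$.

In the first family, an item has its property if it belongs to $U$ and is above some member of $V$. This family is monotone.

For the second family, call a set *winning* if it contains $V$, or if it contains $o$ and a member of $U$. Item $i$ has its property if $A_i(\gamma)+i$ is winning and $A_i(\gamma)$ is not. Exactly one item has its property under each ranking.

First take $\theta=0$ with $V$ ranked on top. In both families, $S^*\subseteq V$ and $|S^*|\le1$. So $\mathrm{FDP}\ge1/2$ on the event $E=\{\hat S\not\subseteq V\}$, and FDR control gives $\mathbb P_0(E)\le2\alpha$.

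Next, for $j\in V$, take $\theta^j=-\sqrt{(\log m)/2}\;e_j$, and rank the items in the order $V-j$, $U$, $o$, $j$. Then $S^*=U$ in the first family and $S^*=\{o\}$ in the second. The uniform mixture of these $m$ laws has chi-squared divergence $(\sqrt m-1)/m\to0$ from $\mathbb P_0$. Hence some $j$ has $\mathbb P_{\theta^j}(E)\le2\alpha+o(1)$. At this parameter, $\mathrm{FNR}\ge1-2\alpha-o(1)$.

Under $\theta^j$, the plug-in selection for the first family makes no false discovery, and it misses each member of $U$ with probability at most $1/m$. For the second family, it selects $o$ unless $o$ is observed above all of $U$ or below all of $V-j$. This has probability at most $2/m$. $\square$
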